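# Three Examples Make Random Forest Reconstruction NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Ferry, Fukasawa, Pascal and Vidal that it is NP-complete to decide whether some dataset agrees with the splits and leaf counts of a random forest. The original reduction combines clause trees, selector attributes, dummy examples and an auxiliary tree. Ours starts from graph 3-coloring and has one gadget: a tree with three leaves, each of count one. The attributes are the vertices, the three examples are the colors, and each direction of the proof takes a few lines. The same argument covers forests trained with and without bagging. In both settings, the problem becomes polynomial with fewer than three examples or fewer than three leaves per tree.

## 1. Introduction

A released random forest (RF) usually records how many training examples of each class ended in each leaf. Ferry et al. (2024) showed that these counts often let an adversary recover the training data. They formalized the adversary's task as the *dataset reconstruction problem* (DRP) and proved that its decision version is NP-complete.

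Their proof reduces from 3-SAT and stores a truth assignment in one distinguished example. A clause can be satisfied in seven ways, but the counts of its tree must be fixed in advance. Six dummy examples per clause are therefore added to fill the unused leaves. Selector attributes keep these dummies away from the other clauses, and a further tree makes the distinguished example visit every clause.

None of this is needed if the solution is stored in *which example goes to which leaf*. Counts do not reveal that choice, so there are no unused leaves to fill. The contributions of this note are:

- A proof of the NP-completeness of DRP that uses one three-leaf gadget, with no auxiliary attribute, example or tree.
- A stronger conclusion from the same proof: hardness holds for three examples and trees of depth two, with or without bagging.

The proof is given in full in Section 5. The appendices treat two side questions: inputs whose size parameters are written in binary, and the minimality of the gadget.

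## 2. Technical Background

**Datasets.** A dataset consists of $N$ examples. Example $k$ has a vector $x_k=(x_{k1},\dots,x_{kM})\in\{0,1\}^M$ of binary attributes and a class $z_k$ in a finite set $\mathcal C$.

**Random Forests (RFs).** A forest $\mathcal T$ is a collection of binary trees. Every internal node tests one attribute, sending a vector left on value $0$ and right on value $1$. A vector thus *reaches* exactly one leaf of each tree. We write $\mathcal V^L_t$ for the set of leaves of tree $t$. Each leaf $v\in\mathcal V_t^L$ carries a count $n_{tvc}\in\mathbb Z_+$ for each class $c$, and the leaf counts of every tree total $N$. The counts at an internal node are the sums of those at its children, so we leave them implicit.

**Bagging.** A set $\mathcal B\subseteq\mathbb Z_+$, given as a list or an interval, specifies how often a tree may use an example. Training without bagging corresponds to $\mathcal B=\{1\}$, and training with bagging to $\mathcal B=\{0,\dots,N\}$.

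**Graph Coloring.** A *3-coloring* of a simple graph is a map $\chi$ from its vertices to $\{1,2,3\}$ such that $\chi(i)\ne\chi(j)$ whenever $i$ and $j$ are adjacent. Deciding whether a graph has a 3-coloring is NP-complete (Garey et al., 1976). This textbook fact takes the place of the NP-completeness of 3-SAT, and it is the only outside result used in Section 5.

## 3. Related Works

The closest work is that of Ferry et al. (2024), to whom both the problem and the theorem are due (their Theorem 5.1, whose proof is completed in their Appendix A). Gorgé et al. (2026) rely on this result to obtain hardness for differentially private forests, and Vidal & Ferry (2026) survey the area. We know of no other published proof for DRP. Table 1 compares the two reductions.

**Table 1.** The two reductions, from a formula with $V$ variables and $L$ clauses and from a graph.

| | Ferry et al. (2024) | This note |
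|---|---|---|
| Examples | $6L+1$, including $6L$ dummies | $3$ |
| Attributes | $V$, plus $L$ selectors | one per vertex |
| Gadget | 9 leaves, depth 4 | 3 leaves, depth 2 |
| Auxiliary tree | one, of depth $L$ | none |
| Leaf counts | $0,\ 1,\ 6,\ 6L-6$ | all equal to $1$ |
| Multiplicities | $\mathcal B=\{1\}$ | any $\mathcal B$ containing $1$ |

Graph coloring has long been used to show that local views of a table are hard to reconcile. Honeyman et al. (1980) used it for projections of a relation. In inverse frequent itemset mining, Mielikäinen (2005, Chapter 7) uses three items per vertex and a six-row projection per edge. Wang & Wu (2005) reduce 3-coloring to an approximate version of that problem, building their database from copies of three transactions. Calders (2007) studies itemset frequency constraints when the number of transactions is bounded, including by a constant.

The idea of carrying a coloring in a few rows of a binary table comes from this literature. What we add is the three-leaf gadget. It enforces both "one color per vertex" and "different colors along an edge", and it also leaves bagging no freedom.

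## 4. Illustrative Example

Figure 1 shows the gadget $t_{ij}$ for two distinct attributes $i$ and $j$.

```
                attribute i
               0 /       \ 1
         attribute j     leaf α
        0 /      \ 1    (count 1)
     leaf γ     leaf β
    (count 1)  (count 1)
```

**Figure 1.** The tree $t_{ij}$.

**Table 2.** A dataset with $N=3$ and $M=4$.

| | attribute 1 | attribute 2 | attribute 3 | attribute 4 |
|---|:-:|:-:|:-:|:-:|
| $x_1$ | 1 | 0 | 0 | 1 |
| $x_2$ | 0 | 1 | 0 | 0 |
| $x_3$ | 0 | 0 | 1 | 0 |

Each column of Table 2 contains a single $1$, and we read the row of this entry as the color of the column. The four colors are then $1,2,3,1$.

Columns 1 and 2 have different colors. In $t_{12}$, the examples $x_1,x_2,x_3$ reach $\alpha,\beta,\gamma$ respectively, which matches the counts. Columns 1 and 4 have the same color. In $t_{14}$, the only example with a $1$ in column 4 has already left for $\alpha$, so $\beta$ stays empty and the counts are violated.

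## 5. NP-Hardness Result

An instance of DRP consists of $\mathcal C$, $N$, $M$, $\mathcal B$ and a forest $\mathcal T$ with its counts. A *solution* is a dataset $(x_k,z_k)_{k=1}^N$ together with numbers $y_{tvk}\in\mathbb Z_+$, which say how often example $k$ is counted in leaf $v$ of tree $t$. It must satisfy:

- **(C1)** $\sum_{v\in\mathcal V^L_t}y_{tvk}\in\mathcal B$ for every tree $t$ and example $k$.
- **(C2)** $\sum_{k:\,z_k=c}y_{tvk}=n_{tvc}$ for every tree $t$, leaf $v\in\mathcal V_t^L$ and class $c$.
- **(C3)** If $y_{tvk}>0$, then $x_k$ reaches leaf $v$ of tree $t$.

These are the three constraints of Ferry et al. (2024), who write (C3) by listing the attribute values required on the path to $v$. The decision version asks whether a solution exists.

**Theorem 5.1.** *Deciding whether an instance of DRP has a solution is NP-complete. For any fixed $\mathcal B$ containing $1$, this remains true when there is one class, $N=3$, and every tree has three leaves, each of count $1$.*

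*Proof.* The problem is in NP because (C1)–(C3) can be checked directly on a proposed solution. As in the original proof, this counts $N$ and $M$ toward the input size. Appendix A covers the case where they are written in binary.

For hardness, let $G$ be a graph with vertex set $\{1,\dots,M\}$. We may assume that $G$ has no isolated vertex, since such vertices do not affect colorability. Take one class, $N=3$, and one attribute per vertex. For each edge $\{i,j\}$, put both trees $t_{ij}$ and $t_{ji}$ of Figure 1 in the forest. This takes polynomial time. In $t_{ij}$, example $k$ reaches

$$
\alpha\ \text{ if } x_{ki}=1,\qquad
\beta\ \text{ if } x_{ki}=0,\ x_{kj}=1,\qquad
\gamma\ \text{ if } x_{ki}=x_{kj}=0 .
$$

*From a coloring to a solution.* Given a 3-coloring $\chi$, set $x_{ki}=1$ if $\chi(i)=k$, and $x_{ki}=0$ otherwise. In $t_{ij}$, example $\chi(i)$ reaches $\alpha$, example $\chi(j)\neq\chi(i)$ reaches $\beta$, and the third example reaches $\gamma$. Let $y_{tvk}$ be $1$ if $x_k$ reaches leaf $v$ of $t$, and $0$ otherwise. Then (C2) and (C3) hold, and so does (C1) because $1\in\mathcal B$.

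*From a solution to a coloring.* By (C2) and (C3), every leaf is reached by some example. Each tree has three leaves and there are only three examples, so every leaf is reached by exactly one example. Any vertex $i$ has a neighbor $j$, and leaf $\alpha$ of $t_{ij}$ shows that exactly one example $k$ has $x_{ki}=1$. Define $\chi(i)$ to be this $k$.

Now let $\{i,j\}$ be any edge, and let $k$ be the example that reaches leaf $\beta$ of $t_{ij}$. Since $x_{kj}=1$ and $x_{ki}=0$, we have $\chi(j)=k\ne\chi(i)$. Hence $\chi$ is a 3-coloring of $G$. ∎

Taking $\mathcal B=\{1\}$ gives hardness without bagging, and taking $\mathcal B=\{0,1,2,3\}$ gives it with bagging. The maximum-likelihood problem of Ferry et al. (2024) optimizes over the solutions of DRP, so it is NP-hard in both settings as well.

## 6. Discussion and Conclusions

The hardness of reconstruction is already present in the task of matching three examples across trees. A leaf count says that some example has a given property without saying which one, and choosing these examples consistently is graph coloring. Appendix B shows that neither the number of examples nor the number of leaves can be lowered in the two standard settings, unless $\mathrm P=\mathrm{NP}$.

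Like the original theorem, this is a worst-case statement about trees with arbitrary splits. It does not address the forests typically produced by a greedy learner, on which constraint programming attacks perform well in practice.

## Impact Statement

This note introduces no new attack. Its hardness result should not be read as a privacy guarantee for any released model.

## A. Membership in NP under Binary Encoding

If $N$ and $M$ are written in binary, a full solution may be too long to serve as a certificate. The original proof does not consider this encoding. It can be handled by the exchange argument of Eisenbrand & Shmonin (2006), which we spell out.

**Claim A.1.** *The decision version of DRP is in NP when all numbers are written in binary.*

*Proof.* Discard the attributes that no tree tests, so that $M$ is at most the size of the forest. Call a *record* the data $r=(x,z,(y_{tv})_{t,v})$ of one example, with entries $y_{tv}\in\{0,\dots,N\}$ satisfying (C1) and (C3).

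Associate with $r$ a vector of dimension $d=1+|\mathcal C|\sum_t|\mathcal V_t^L|$. Its first coordinate is $1$. Its coordinate $(t,v,c)$ is $y_{tv}$ if $z=c$, and $0$ otherwise. Up to the order of the examples, a solution is exactly a multiset of records whose vectors sum to $(N,(n_{tvc})_{t,v,c})$.

Choose a solution whose set $S$ of distinct records is as small as possible. The vectors are nonnegative, so their sum over any subset of $S$ lies in $\{0,\dots,N\}^d$. Suppose that $2^{|S|}>(N+1)^d$. Then two different subsets have the same sum. Removing their common elements gives disjoint subsets $P,Q$ with the same sum and, say, $P\neq\emptyset$.

Let $\mu$ be the least multiplicity of a record of $P$ in the solution. Remove $\mu$ copies of each record of $P$, and add $\mu$ copies of each record of $Q$. The total is unchanged and $S$ shrinks, a contradiction.

Therefore $|S|\le d\log_2(N+1)$. The records of $S$, with their multiplicities in binary, form a certificate of polynomial size that can be checked in polynomial time. ∎

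## B. Minimality of the Gadget

The two claims below are not used in the proof of Theorem 5.1. As above, untested attributes are discarded.

**Claim B.1.** *DRP can be decided in polynomial time when $N\le 2$.*

*Proof.* Try each of the at most $|\mathcal C|^2$ choices of classes for the examples. Split the counts of each tree $t$ into $N$ tokens, of which $n_{tvc}$ are labeled $(v,c)$. Satisfying (C2) amounts to giving each token to an example of the token's class. Introduce one Boolean variable per token to name its recipient (the value is forced if $N=1$), and treat the $x_{ki}$ as Boolean variables too.

The class requirement restricts one token at a time. Condition (C1) restricts the at most two tokens of a tree. Condition (C3) is a list of implications of the form "if this token goes to example $k$, then $x_{ki}$ has the value required by its leaf". Each of these conditions involves at most two variables. Together they form a 2-SAT instance, and 2-SAT is solvable in linear time (Aspvall et al., 1979). ∎

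**Claim B.2.** *For $\mathcal B=\{1\}$ and for $\mathcal B=\{0,\dots,N\}$, DRP can be decided in polynomial time when every tree has at most two leaves.*

*Proof.* Each tree tests at most one attribute.

Let $\mathcal B=\{1\}$. All trees must report the same total for each class, and trees testing the same attribute must have the same leaf counts. These conditions also suffice: create the reported number of examples in each class, and fill in each attribute separately to match its counts.

Let $\mathcal B=\{0,\dots,N\}$. For each class $c$, consider all leaves with a positive count for $c$. Set $m_c=0$ if there are none, $m_c=2$ if two of them require opposite values of an attribute, and $m_c=1$ otherwise. Any solution has at least $m_c$ examples of class $c$, so $\sum_c m_c\le N$ is necessary.

Conversely, $m_c$ vectors suffice to reach all these leaves. For $m_c=1$ the requirements are compatible, and for $m_c=2$ the all-zero and all-one vectors work. If $\sum_c m_c\le N$, assign each positive count in full to one such example of the right class that reaches the leaf. Complete the dataset with examples that no tree uses. Each example is then used between $0$ and $N$ times in each tree, so this is a solution. ∎
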